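\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\M}{M^{RLE}}

\begin{document}

\title[Longest common substring for run-length encoded sequences]{A short proof of the longest common substring law for run-length encoded sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take two independent realizations of a stationary process over a finite alphabet in which long runs are exponentially unlikely. Rousseau proved that, under exponential $\alpha$-mixing or polynomial $\psi$-mixing, the longest common substring of the first $n$ symbols of their run-length encodings has length almost surely asymptotic to $2\log n/H_2$, provided the R\'enyi entropy $H_2$ of the encoded process exists and is positive. This note gives a short, self-contained proof of his theorem. The second moment of the number of matches is the squared $\ell^2$ norm of a sum of two-point laws, and the triangle inequality replaces the case analysis of the variance. Both kinds of mixing are treated at once, and with the $\ell^r$ norm the argument gives the corresponding statement for $r$ sequences.
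\end{abstract}

\maketitle

\section{Introduction}

Run-length encoding (RLE) is one of the most elementary methods of lossless compression (see e.g.\ \cite{Say}). It cuts a sequence into maximal constant blocks, called runs, and records the letter and the length of each one. For instance,
\[
aaabbbbbacccc\qquad\text{becomes}\qquad (a,3)(b,5)(a,1)(c,4).
\]
A basic way to compare two sequences $\x$ and $\y$, compressed or not, is through the length $M_n(\x,\y)$ of the longest word that occurs within the first $n$ symbols of both.

Arratia and Waterman \cite{AW} found the almost sure growth of $M_n$ for i.i.d.\ sequences and Markov chains. Barros, Liao and Rousseau \cite{BLR} considered two independent realizations of a stationary measure $\mu$ that is exponentially $\alpha$-mixing or polynomially $\psi$-mixing. They showed that $M_n\sim 2\log n/H_2(\mu)$ almost surely when the R\'enyi entropy $H_2(\mu)$ exists and is positive. This was extended to several sequences in \cite{BR} and to encoded sequences in \cite{CLR}, and was recently refined by Shaabanian \cite{Sh}.

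The result of \cite{CLR} requires $k$ encoded symbols to be determined by polynomially many original ones, which fails for the run-length encoder $f$. This case was settled by Rousseau \cite{R}. Assume that the alphabet is finite, that $\mu$ has one of the two mixing properties above, that long runs are exponentially unlikely, and that $H_2(f_*\mu)$ exists and is positive. His theorem then says that almost surely
\[
M_n(f(\x),f(\y))\sim\frac{2}{H_2(f_*\mu)}\log n .
\]
The purpose of this note is to give a simpler proof of it, including the bounds that hold when the entropy is not known to exist (Theorems~\ref{thupper} and~\ref{thmain}).

The main work in \cite{R} is to estimate the variance of the number $S$ of matches. As in \cite{BLR,Sh}, the variance is written as a sum over quadruples of times, two for each sequence. These are sorted according to whether the two times are close in both sequences, in only one, or in neither. The mixed case requires H\"older's inequality and a sum of cubes. The distant case depends on the order of the times, and both require a separate estimate for words with long preimages.

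Here no quadruples need to be sorted. Let $P_{ij}$ be the joint law of the encoded words read at times $i$ and $j$ in a \emph{single} sequence. Then
\begin{equation}\label{idea}
\sqrt{\E(S^2)}=\Big\|\sum_{i,j}P_{ij}\Big\|_{\ell^2}\le\sum_{i,j}\|P_{ij}\|_{\ell^2},
\end{equation}
and it remains to bound the norm of one two-point law. This takes a few lines, with one application of mixing. The same lines cover the $\psi$-mixing case, which is left as a modification in \cite{R}. With $\ell^r$ in place of $\ell^2$ they prove the statement for $r$ sequences that is announced in a remark of \cite{R} (Theorem~\ref{thmany}).

Several ingredients come from earlier work. The second moment method is that of \cite{BLR,R}. From \cite{R} I also take the idea of recovering stationarity by encoding the shifted sequences, and the use of the hypothesis on runs to control long preimages and the compression rate. The equality in \eqref{idea} is familiar from intersections of random walks: see Lyons, Peres and Schramm \cite[Section~5]{LPS}, who follow Le Gall and Rosen \cite{LR} and continue with the Markov property. The simplification offered here is to continue with the triangle inequality, and to feed it a pointwise bound on $P_{ij}$ that is valid for all words, long or short.

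The results are stated in Section~\ref{secresults}, illustrated with Markov chains in Section~\ref{secexamples}, and proved in Section~\ref{secproof}.

\section{Longest common substring after run-length encoding}\label{secresults}

Let $\A$ be a finite alphabet, let $\N=\{0,1,\dots\}$, and let $\mu$ be a probability measure on $\A^\N$ that is invariant under the left shift $\sigma$. We write $\x_i^j=x_i\dots x_j$, and $\F_i^j$ for the $\sigma$-algebra generated by the coordinates from $i$ to $j$. A word is identified with the cylinder of sequences that begin with it, and $a^\ell$ is the letter $a$ repeated $\ell$ times.

\begin{definition}
Let $\B=\A\times\{1,2,\dots\}$. The \emph{run-length encoder} is the map
\[
f(a_0^{\ell_0}a_1^{\ell_1}\dots)=(a_0,\ell_0)(a_1,\ell_1)\dots\in\B^\N,\qquad\text{where } a_{s+1}\ne a_s\text{ for all }s.
\]
It is defined on all sequences that are not eventually constant.
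\end{definition}

\begin{definition}
For two sequences $\x,\y$, put
\[
M_n(\x,\y)=\max\big\{k:\ \x_i^{i+k-1}=\y_j^{j+k-1}\text{ for some }0\le i,j\le n-k\big\}
\]
and $\M_n(\x,\y)=M_n(f(\x),f(\y))$.
\end{definition}

\begin{definition}
For an integer $r\ge2$, the \emph{lower} and \emph{upper R\'enyi entropies of order $r$} of the pushforward measure $f_*\mu=\mu\circ f^{-1}$ are the lower and upper limits, as $k\to\infty$, of
\[
-\frac{1}{(r-1)k}\log\sum_{\omega\in\B^k}f_*\mu(\omega)^r .
\]
They are denoted by $\underline H_r(f_*\mu)$ and $\overline H_r(f_*\mu)$, and by $H_r(f_*\mu)$ when they agree.\footnote{The minus sign is inside the limits, so that $\underline H_r\le\overline H_r$. This is the convention of \cite{BLR,BR}, and the way the definition in \cite{R} is to be read. We set $1/\infty=0$.}
\end{definition}

The first hypothesis is the one used in \cite{R}.

\medskip
\noindent\textbf{(A)} There are $c,h>0$ such that $\mu(a^\ell)\le ce^{-h\ell}$ for all $a\in\A$ and $\ell\ge1$.
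\medskip

Under (A) the eventually constant sequences form a null set, which we ignore from now on. The upper bound needs no mixing.

\begin{theorem}[Rousseau \cite{R}]\label{thupper}
Assume \textup{(A)} and $\underline H_2(f_*\mu)>0$. Then, for $\mu\otimes\mu$-almost every $(\x,\y)$,
\[
\limsup_{n\to\infty}\frac{\M_n(\x,\y)}{\log n}\le\frac{2}{\underline H_2(f_*\mu)} .
\]
\end{theorem}

Recall that $\mu$ is \emph{$\alpha$-mixing} with rate $\alpha(g)\to0$ if $|\mu(E\cap F)-\mu(E)\mu(F)|\le\alpha(g)$ for all $m\ge0$, $g\ge1$, $E\in\F_0^m$ and $F\in\F_{m+g}^\infty$. It is \emph{$\psi$-mixing} with rate $\psi(g)\to0$ if the same difference is at most $\psi(g)\mu(E)\mu(F)$. We use a one-sided condition that combines the two.

\medskip
\noindent\textbf{(M)} There are functions $\alpha,\psi\ge0$, with $\alpha(g)=O(g^{-\beta})$ for every $\beta>0$ and $\psi(g)=O(g^{-\gamma})$ for some $\gamma>0$, such that for all $m,g,E,F$ as above,
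\[
\mu(E\cap F)\le(1+\psi(g))\,\mu(E)\mu(F)+\alpha(g).
\]

An exponentially $\alpha$-mixing measure satisfies (M) with $\psi=0$, and a polynomially $\psi$-mixing measure satisfies it with $\alpha=0$. The next statement therefore contains the main theorem of \cite{R}.

\begin{theorem}\label{thmain}
Assume \textup{(A)}, \textup{(M)} and $\underline H_2(f_*\mu)>0$. Then, for $\mu\otimes\mu$-almost every $(\x,\y)$,
\[
\liminf_{n\to\infty}\frac{\M_n(\x,\y)}{\log n}\ge\frac{2}{\overline H_2(f_*\mu)} .
\]
If moreover $H_2(f_*\mu)$ exists, then $\M_n(\x,\y)/\log n\to 2/H_2(f_*\mu)$ almost surely.
\end{theorem}

For $r$ sequences, let $\M_n(\x^1,\dots,\x^r)$ be the length of the longest word that occurs within the first $n$ symbols of each of $f(\x^1),\dots,f(\x^r)$.

\begin{theorem}[More than two sequences]\label{thmany}
Let $r\ge2$ be an integer, and assume \textup{(A)}, \textup{(M)} and $\underline H_r(f_*\mu)>0$. Then, $\mu^{\otimes r}$-almost surely,
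\[
\frac{r}{(r-1)\overline H_r(f_*\mu)}\le\liminf_{n\to\infty}\frac{\M_n}{\log n}\le\limsup_{n\to\infty}\frac{\M_n}{\log n}\le\frac{r}{(r-1)\underline H_r(f_*\mu)} .
\]
\end{theorem}

\section{Examples}\label{secexamples}

The examples of \cite{R} can be treated in one computation, which is not needed for the proofs.

\subsection{Markov chains}
Let $|\A|\ge2$, and let $\mu$ be a stationary Markov chain with transition probabilities $q_{ab}>0$ and stationary law $\pi$. Then (A) holds because every $q_{aa}<1$, and $\mu$ is exponentially $\psi$-mixing \cite{Br}. If $\omega=(a_1,\ell_1)\dots(a_k,\ell_k)$ with $a_{s+1}\ne a_s$, then
\[
f_*\mu(\omega)=\pi(a_1)\,(1-q_{a_ka_k})\prod_{s=1}^{k}q_{a_sa_s}^{\ell_s-1}\prod_{s=1}^{k-1}q_{a_sa_{s+1}} .
\]
Define a matrix $T$ by $T_{aa}=0$ and $T_{ab}=q_{ab}^2/(1-q_{aa}^2)$ for $a\ne b$. Squaring and summing the geometric series gives
\[
\sum_{\omega\in\B^k}f_*\mu(\omega)^2=\sum_{a,b\in\A}\pi(a)^2\,(T^{k-1})_{ab}\,\frac{1-q_{bb}}{1+q_{bb}} .
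\]
The weights on either side of $T^{k-1}$ are positive, so Gelfand's formula yields $H_2(f_*\mu)=-\log\rho$, where $\rho$ is the spectral radius of $T$. The row sums of $T$ lie in $(0,1)$, hence so does $\rho$. By Theorem~\ref{thmain}, $\M_n/\log n\to2/\log(1/\rho)$ almost surely.

\subsection{Two letters}
For $\A=\{a,b\}$ we have
\[
\rho^2=T_{ab}T_{ba}=\frac{(1-q_{aa})(1-q_{bb})}{(1+q_{aa})(1+q_{bb})},
\]
in agreement with \cite{R}. The Bernoulli process is the case $q_{aa}+q_{bb}=1$.

\section{Proofs of the main results}\label{secproof}

Write $\PP=\mu\otimes\mu$, and let $\|\cdot\|$ be the $\ell^2$ norm of a function on a countable set. For $k\ge1$, let
\[
W_i(\x)=f(\sigma^i\x)_0^{k-1}\in\B^k
\]
be the word formed by the first $k$ runs of $\sigma^i\x$. By stationarity, all the $W_i$ have the same law $p(\omega)=f_*\mu(\omega)$, $\omega\in\B^k$. The dependence of $W_i$ and $p$ on $k$ is left implicit. By definition,
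\begin{equation}\label{entropy}
\liminf_{k\to\infty}\frac{-\log\|p\|}{k}=\frac{\underline H_2(f_*\mu)}2,\qquad
\limsup_{k\to\infty}\frac{-\log\|p\|}{k}=\frac{\overline H_2(f_*\mu)}2 .
\end{equation}
For $n\ge1$, put
\[
V_\omega(\x)=\#\{0\le i<n:\ W_i(\x)=\omega\},\qquad
S_{n,k}=\sum_{\omega\in\B^k}V_\omega(\x)V_\omega(\y).
\]
Thus $S_{n,k}$ counts the pairs $i,j<n$ with $W_i(\x)=W_j(\y)$, and
\begin{equation}\label{mean}
\E(S_{n,k})=n^2\|p\|^2 .
\end{equation}
We first relate this count to the longest common substring.

\begin{lemma}\label{lemcompare}
\textup{(i)} If $S_{n,k}>0$, then $\M_{n+k}\ge k-1$.

\textup{(ii)} If $S_{n,k}=0$ and no constant block of length $k^2$ begins before position $n$ in $\x$ or in $\y$, then $\M_{\lfloor n/k^2\rfloor}<k$.
\end{lemma}

\begin{proof}
Number the runs from $0$.

(i) A position $i<n$ of $\x$ lies in a run of index $s<n$. Deleting the first symbol of $W_i(\x)$ leaves $f(\x)_{s+1}^{s+k-1}$, which lies within the first $n+k$ symbols of $f(\x)$. The same holds for $\y$.

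(ii) By induction, for $s<\lfloor n/k^2\rfloor$ the run of index $s$ of $\x$ begins at a position $i\le sk^2<n$. Hence $f(\x)_s^{s+k-1}$ is one of $W_0(\x),\dots,W_{n-1}(\x)$. The same holds for $\y$, and the two lists have no word in common.
\end{proof}

It will suffice to work along geometric sequences. Suppose that $m_k$ are integers with $\log m_k\sim\theta k$, where $\theta>0$. Every large $n$ satisfies $m_k\le n<m_{k+1}$ for some $k$, and then $\log n\sim\theta k$. Since $\M_n$ is nondecreasing in $n$,
\begin{equation}\label{subseq}
\frac1\theta\liminf_{k\to\infty}\frac{\M_{m_k}}{k}\le\liminf_{n\to\infty}\frac{\M_n}{\log n},\qquad
\limsup_{n\to\infty}\frac{\M_n}{\log n}\le\frac1\theta\limsup_{k\to\infty}\frac{\M_{m_k}}{k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thupper}]
Fix $0<\theta<\underline H_2(f_*\mu)/2$, and let $n=\lceil e^{\theta k}\rceil$ and $m_k=\lfloor n/k^2\rfloor$. By Lemma~\ref{lemcompare}(ii), Markov's inequality, \eqref{mean} and (A),
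\begin{equation}\label{union}
\PP(\M_{m_k}\ge k)\le n^2\|p\|^2+2n|\A|ce^{-hk^2}.
\end{equation}
By \eqref{entropy} this is summable in $k$. The Borel--Cantelli lemma and \eqref{subseq} give $\limsup\M_n/\log n\le1/\theta$ almost surely. Let $\theta$ increase to $\underline H_2(f_*\mu)/2$ along a sequence.
\end{proof}

The lower bound rests on the following estimate, whose proof comes after that of the theorem.

\begin{lemma}\label{lemkey}
Assume \textup{(A)} and \textup{(M)}. For all integers $n,k,g\ge1$ we have $\PP(S_{n,k}=0)\le2\eta$, where
\[
\eta=\frac{4g}{n\|p\|}+\psi(g)+\frac{\sqrt\delta}{\|p\|^2},\qquad \delta=\alpha(g)+ce^{-hg/k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmain}]
The lower bound is trivial if $\overline H_2(f_*\mu)=\infty$. Otherwise fix $\theta>\overline H_2(f_*\mu)/2$. By \eqref{entropy} there is $\eps>0$ such that $\|p\|\ge e^{-(\theta-2\eps)k}$ for large $k$. Apply Lemma~\ref{lemkey} with
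\[
n=\lceil e^{\theta k}\rceil,\qquad g=\lceil e^{\eps k}\rceil .
\]
The first term of $\eta$ is $O(e^{-\eps k})$ and the second is $O(e^{-\gamma\eps k})$. The third is $O(e^{-k})$, because $\delta=O(e^{-Ck})$ for every $C$. Hence $\sum_k\PP(S_{n,k}=0)<\infty$.

By the Borel--Cantelli lemma and Lemma~\ref{lemcompare}(i), almost surely $\M_{n+k}\ge k-1$ for all large $k$. Now \eqref{subseq}, with $m_k=\lceil e^{\theta k}\rceil+k$, gives $\liminf\M_n/\log n\ge1/\theta$. Let $\theta$ decrease to $\overline H_2(f_*\mu)/2$ along a sequence. The last assertion follows by combining this with Theorem~\ref{thupper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemkey}]
Write $S=S_{n,k}$ and $P_{ij}(\omega,\omega')=\mu(W_i=\omega,\ W_j=\omega')$. Since $\x$ and $\y$ are independent and have the same law,
\begin{equation}\label{second}
\E(S^2)=\sum_{\omega,\omega'}\Big(\int V_\omega V_{\omega'}\,d\mu\Big)^2=\Big\|\sum_{i,j<n}P_{ij}\Big\|^2\le\Big(\sum_{i,j<n}\|P_{ij}\|\Big)^2 .
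\end{equation}
For all $i$ and $j$,
\begin{equation}\label{near}
\|P_{ij}\|^2\le\sum_\omega\Big(\sum_{\omega'}P_{ij}(\omega,\omega')\Big)^2=\|p\|^2 .
\end{equation}

Now let $j\ge2g$. We claim that, for all $\omega,\omega'\in\B^k$,
\begin{equation}\label{pointwise}
P_{0j}(\omega,\omega')\le(1+\psi(g))\,p(\omega)p(\omega')+\delta .
\end{equation}
If the run lengths of $\omega$ add up to at most $g$, then $\{W_0=\omega\}\in\F_0^g$, while $\{W_j=\omega'\}\in\F_{2g}^\infty$, so (M) applies. If not, one of these $k$ lengths exceeds $g/k$. The event $\{W_0=\omega\}$ then forces a given constant block of that length at a given position, so (A) yields $P_{0j}(\omega,\omega')\le p(\omega)\le ce^{-hg/k}$. This proves \eqref{pointwise}.

It follows that $P_{0j}\le(1+\psi(g))\,p\otimes p+R$, where $R=\min(P_{0j},\delta)$. Here $\|p\otimes p\|=\|p\|^2$, and $\|R\|^2\le\delta$ because $R$ is bounded by $\delta$ and has total mass at most $1$. By stationarity and the symmetry $\|P_{ij}\|=\|P_{ji}\|$, we obtain
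\begin{equation}\label{far}
\|P_{ij}\|\le(1+\psi(g))\|p\|^2+\sqrt\delta\qquad\text{whenever }|i-j|\ge2g .
\end{equation}

Use \eqref{near} for the at most $4gn$ pairs with $|i-j|<2g$, and \eqref{far} for the others. This gives
\begin{equation}\label{total}
\sum_{i,j<n}\|P_{ij}\|\le4gn\|p\|+n^2\Big((1+\psi(g))\|p\|^2+\sqrt\delta\Big)=(1+\eta)\,n^2\|p\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{mean} and \eqref{second},
\[
\PP(S>0)\ge\frac{\E(S)^2}{\E(S^2)}\ge\frac1{(1+\eta)^2}\ge1-2\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmany}]
Let $\PP=\mu^{\otimes r}$, let $\|\cdot\|$ now be the $\ell^r$ norm, and put
\[
S=S_{n,k}=\sum_{\omega\in\B^k}V_\omega(\x^1)\cdots V_\omega(\x^r).
\]
The lower and upper limits in \eqref{entropy} become $\frac{r-1}r\underline H_r(f_*\mu)$ and $\frac{r-1}r\overline H_r(f_*\mu)$. Lemma~\ref{lemcompare}, whose proof treats each sequence separately, holds for $r$ sequences. By independence,
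\[
\E(S)=n^r\|p\|^r,\qquad \E(S^2)=\sum_{\omega,\omega'}\Big(\int V_\omega V_{\omega'}\,d\mu\Big)^r=\Big\|\sum_{i,j<n}P_{ij}\Big\|^r .
\]
The right side of \eqref{union} becomes $n^r\|p\|^r+rn|\A|ce^{-hk^2}$. This is summable for $0<\theta<\frac{r-1}r\underline H_r(f_*\mu)$, which gives the upper bound as before.

For the lower bound, \eqref{near} holds with the exponent $r$ in place of $2$, and \eqref{pointwise} is unchanged. We still have $\|p\otimes p\|=\|p\|^2$. Also $\|R\|^r\le\|R\|_{\ell^2}^r\le\delta^{r/2}$, since $r\ge2$. So \eqref{far} and \eqref{total} hold as written. Therefore $\E(S^2)\le(1+\eta)^r\E(S)^2$ and $\PP(S=0)\le r\eta$. The proof of Theorem~\ref{thmain} now applies to every $\theta>\frac{r-1}r\overline H_r(f_*\mu)$.
\end{proof}

\end{document}
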